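# Rounded edge and multifractal states at the ergodic transition of critical Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency matrix of an Erdős–Rényi graph of mean degree $b\log N$ has a delocalized bulk and, for $b<b_\star=1/(2\log 2-1)$, semilocalized tails. The exponents of the density of states and of the eigenvectors jump where the two phases meet. We resolve this transition for $b<b_\star/2$, the range in which it was predicted to separate ergodic from non-ergodic extended states. Within a polynomially small distance of an energy $\lambda_c=2+o(1)$, we prove that the density of states is $\pi^{-1}\operatorname{Im}\sqrt{\lambda-\lambda_c+i\Gamma}$, with $\Gamma=N^{-b/b_\star+o(1)}$. In this region we determine the multifractal dimensions $D_q$ of the inverse participation ratios averaged over adjacent levels near a typical energy. Almost every individual eigenvector has at least these dimensions. They form a one-parameter family that joins the ergodic value $1$ continuously to the value $1-2b/b_\star$ predicted at the start of the tails. At $\lambda_c$, $D_q=1$ precisely for $q\le 3/2$, for every such $b$.

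## I. Introduction

Sparse random graphs are among the few settings in which Anderson's localization problem [1] reduces to a closed self-consistent equation [2]. The Erdős–Rényi (ER) graph of mean degree $b\log N$ is a particularly economical example, since its only disorder is its geometry. Alt, Ducatez and Knowles [3] showed that its rescaled spectrum has a delocalized bulk in $(-2,2)$ and, for $b<b_\star$, tails carried by vertices of large degree.

Tarzia [4] argued that for $b<b_\star/2$ the first states of the tails are extended but non-ergodic, so that the point $\lambda=2$ is an ergodic transition. There the fractal dimension should jump from $1$ to $1-2b/b_\star$. The first of the two main questions in [4] asks for the critical properties of this transition. It was studied there numerically, under the working assumption that $D_q$ does not depend on $q$.

Later rigorous work concerns the two sides. The largest $N^\mu$ nontrivial eigenvalues, for $\mu<1/24$ and away from $2$, have localized eigenvectors [5]. GOE statistics hold in the bulk, at fixed energy for degrees $\gg(\log N)^2$ [6] and after energy averaging for all diverging degrees [7]. To our knowledge, all results for $b<b_\star$ stay at least an inverse power of $\log N$ away from the transition. Non-ergodic extended states are established for Rosenzweig–Porter matrices [8,9]. Dimensions that equal $1$ up to a critical moment and then decrease were obtained by cavity calculations for graphs with random weights [10,11].

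Here we describe the transition for all $b<b_\star/2$. The two jumps conceal a critical region of polynomially small width. In it the density of states follows one explicit scaling function, and a continuum of multifractal spectra appears.

The mechanism is that the rare vertices with twice the mean degree act as a weak Cauchy potential, as in Lloyd's model [12]. They push the branch point of the semicircle law off the real axis. We locate this point by reducing the Rodgers–Bray equation [13] to a scalar analytic equation. Analytic fixed-point arguments of this kind go back to Acosta and Klein [14], and a recursive anticoncentration argument appears in [5]. We then prove a local law almost down to the level spacing. It uses a dyadic bootstrap as in [15] and a form of fluctuation averaging [16], applied to the difference of the equations at consecutive scales.

Section II defines the model and Sec. III states the results. Section IV analyzes the cavity equation. Sections V and VI transfer the analysis to the finite graph, and Sec. VII treats the eigenvectors. Section VIII lists open questions. The Appendix bounds $\Gamma$ from below.

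## II. The model

Let $H$ be the adjacency matrix of $\mathbb G(N,d/N)$ divided by $\sqrt d$, with $d=b\log N$. We write $\beta=b/b_\star$ and assume throughout that $b$ is fixed and $0<\beta<1/2$. The eigenvalues are $\lambda_\alpha$, and $\psi_\alpha$ is any real orthonormal eigenbasis. Set

$$P_q(\psi)=\sum_x|\psi(x)|^{2q},\qquad D_q(\psi)=\frac{\log P_q(\psi)}{(1-q)\log N},\tag{1}$$

with $D_1,D_\infty$ defined by continuity. The function $q\mapsto D_q(\psi)$ is nonincreasing and at most $1$.

The positive constants $c,C$ may change from line to line, and $X\lesssim Y$ means $|X|\le d^CY$. A quantity is *negligible* if it is $O(N^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A degree $K$ is *regular* if $K\ge d/100$. Degrees exceeding $d^2$ have negligible probability, and Chernoff's bound gives

$$\mathbb P(K\text{ is not regular})\le N^{-2.4\beta}.\tag{2}$$

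By *interpolation* we mean the following consequence of the Landau–Kolmogorov inequality. If $|f|\le N^{-a}$ on an interval of length at least $d^{-C}$, and $f^{(j)}\lesssim1$ for each fixed $j$, then $|f^{(j)}|\le N^{-a+o(1)}$.

We use one known spectral fact. With probability $1-o(1)$, the largest eigenvalue diverges and all others are bounded by a constant depending on $b$ [3, Theorem 1.7].

## III. The transition to the semilocalized phase

The number of eigenvalues near a fixed $\lambda$ is $N^{\tau(\lambda)+o(1)}$, where $\tau=1$ in the bulk and $\tau(2^+)=1-\beta$ [3]. Our first result resolves this jump.

**Theorem 1.** *There are deterministic $\lambda_c=2+o(1)$ and $\Gamma=N^{-\beta+o(1)}$ with the following property. Put*

$$\varrho(\lambda)=\frac1\pi\operatorname{Im}\sqrt{\lambda-\lambda_c+i\Gamma}.\tag{3}$$

*Fix $\epsilon,a>0$, and let $E_1$ be deterministic with $|E_1-\lambda_c|\le N^{-\epsilon}$. Then*

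$$\frac{\#\{\alpha:|\lambda_\alpha-E_1|\le a\Gamma\}}{N\int_{E_1-a\Gamma}^{E_1+a\Gamma}\varrho}\longrightarrow1\quad\text{in probability}.$$

**Theorem 2.** *Fix $\sigma\in(0,\beta)$, and let $E_1$ be deterministic with $\varrho(E_1)=N^{-\sigma+o(1)}$. Put $\mathcal I=[E_1-\Gamma,E_1+\Gamma]$ and*

$$q_c=\frac12\Big(1+\frac\beta\sigma\Big),\qquad D_q=\begin{cases}1,&q\le q_c,\\[2pt] 1-2\sigma\dfrac{q-q_c}{q-1},&q>q_c.\end{cases}\tag{4}$$

*(a) Fix $q\in(0,\infty]$ and $\epsilon>0$. With probability $1-o(1)$, all but a fraction $o(1)$ of the eigenvectors with $\lambda_\alpha\in\mathcal I$ satisfy $D_q(\psi_\alpha)\ge D_q-\epsilon$.*

*(b) Fix $q>1$ and a small $\epsilon>0$. Let $E$ be uniform on $\mathcal I$, independently of the graph. With probability $1-o(1)$, the mean of $P_q(\psi_\alpha)$ over the eigenvalues with $|\lambda_\alpha-E|\le N^{3\epsilon}/(N\varrho(E_1))$ equals*

$$N^{(1-q)D_q+O_q(\epsilon)}.$$

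For $q\le q_c$ the dimension is thus determined for almost every eigenvector. For $q>q_c$ the two-sided statement concerns the local mean. The three parts of the critical region are as follows.

| Energy | $\sigma$ | $q_c$ | $D_\infty=1-2\sigma$ |
|---|---|---|---|
| $\lambda_c-N^{-2\sigma}$ | $(0,\beta/2)$ | $(3/2,\infty)$ | $(1-\beta,1)$ |
| $\lambda_c+O(\Gamma)$ | $\beta/2$ | $3/2$ | $1-\beta$ |
| $\lambda_c+N^{-2(\beta-\sigma)}$ | $(\beta/2,\beta)$ | $(1,3/2)$ | $(1-2\beta,1-\beta)$ |

With $\tau=1-\sigma$, the relation $D=2\tau-1$ proposed in [4] holds for $D_\infty$ throughout the region. The dimensions with $q>1$ merge into the single predicted value $1-2\beta$ only as $\sigma\to\beta$.

## IV. The branch point from the cavity approach

Let $\mu$ be a law on the closed upper half-plane and let $\operatorname{Im}z\ge0$. Take $K$ Poisson with mean $d$ and independent $g_i\sim\mu$. For $s,t\ge0$ put

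$$U=z+\frac1d\sum_{i=1}^Kg_i,\qquad \phi(s)=\mu(e^{isg}),\qquad y(t)=itz+d\big(\phi(t/d)-1\big).\tag{5}$$

Then $\mathbb Ee^{itU}=e^{y(t)}$. Let $\mathcal T\mu$ be the law of $-1/U$, so that the cavity equation is $\mu=\mathcal T\mu$.

We write $\hat U=\operatorname{Re}U+\mathcal C\operatorname{Im}U$, with $\mathcal C$ an independent standard Cauchy variable. By Poisson's formula, a bounded holomorphic function has the same mean at $U$ and at $\hat U$.

The kernel $B(x)=J_1(2\sqrt x)/\sqrt x$ satisfies $B(0)=1$, $|B^{(j)}(x)|\le\min(1,x^{-j/2})$, and

$$e^{-is/u}=1-s\int_0^\infty B(st)e^{itu}\,dt\qquad(\operatorname{Im}u>0).\tag{6}$$

Let $\chi_T(t)=\chi_1(t/T)$ be a smooth cutoff, equal to $1$ on $[0,T]$ and to $0$ beyond $2T$. Put $\chi=\chi_{d^3}$. Norms of functions refer to $t\in[0,2d^3]$ or $s\in[0,2d^2]$, and $\|\cdot\|$ is the supremum norm. To any pair $(\mu,z)$ we attach

$$\Phi(s)=1-s\!\int\!\chi(t) B(st)e^{y(t)}dt,\quad r=\phi-\Phi,\quad R(t)=d\,r(t/d),\quad w=z+i\!\int\!\chi e^y.\tag{7}$$

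These definitions give the identity

$$y=itw+\mathcal Ke^y+R,\qquad \mathcal Kf(t)=-t\int\chi(t')\big(B(tt'/d)-1\big)f(t')\,dt'.\tag{8}$$

### A. Real reference solutions

Fix a large constant $v_+$ and let $\delta=1/\log d$. Choose a smooth $\iota:\mathbb R\to[-1/\delta,0]$ with $\iota(u)=-1/u$ for $u\ge2\delta$ and $|\iota^{(j)}|\le C\delta^{-j-1}$ for $j\le2$.

**Lemma 1.** *For $v\in[0.9,v_+]$ there is a real law $\mu_v$ such that $\iota(U)\sim\mu_v$ when $\mu=\mu_v$ and $z=E_v:=v-\mu_v(g)$. Uniformly in $v$:*

*(a) $E_v$ and its first two difference quotients agree with those of $v+1/v$ up to $o(1)$. The map $v\mapsto\mu_v$ is Lipschitz in the Wasserstein distance $W_1$.*

*(b) $\mu_v$ has variance $\asymp1/d$ and fourth central moment $O(d^{-2})$.*

*(c) $\mathbb P(|U-v|>a)\le N^{-c(a)}$ for each fixed $a>0$. If $v=1+o(1)$, then $\mathbb P(U<2\delta)\le N^{-\beta+o(1)}$.*

*Proof.* On a Poisson Galton–Watson tree, iterate $g\mapsto\iota(v+\xi)$, where $\xi=d^{-1}\sum g_i-\mathbb Eg$. For independent copies $Y_i$ of any variable $Y$,

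$$\Big\|d^{-1}\sum_{i\le K}Y_i-\mathbb EY\Big\|_p\le Cd^{-1/2}\|Y\|_p\qquad(p=2,4).$$

The iteration therefore contracts in $L^4$. By induction on the depth, $\|\xi\|_4$, $\|\partial_v\xi\|_4$ and $\|\partial_v^2\xi\|_2$ are at most $d^{-1/3}$. This gives existence and (a).

For $|\theta|\le\log2$ we have $e^{\theta g}\le d^{\log2}$, so $\mathbb Ee^{\theta g}=e^{-\theta/v}+o(1)$. Apply Chernoff's bound using

$$\mathbb Ee^{\theta d\xi}=\exp\big(d\,\mathbb E(e^{\theta g}-1-\theta g)\big).$$

Small $\theta$ gives the first part of (c), and $\theta=-\log2$ gives the second. Part (b) follows from (c), the $L^4$ bound and $\operatorname{Var}\xi=\mathbb Eg^2/d$. ∎

Write $\phi_v,y_v$ for the functions attached to $(\mu_v,E_v)$. We call $(\mu,z)$ *close to $v$* if $|z-E_v|+\|\phi-\phi_v\|\le N^{-c}$ for some fixed $c>0$. In that case, for each fixed $a>0$,

$$\mu(|g+1/v|>a)+\mathbb P(|U-v|>a)+\mathbb P(|\hat U-v|>a)\le N^{-c'}.\tag{9}$$

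To see this for $\hat g$ and $\hat U$, convolve the indicator of an interval with a Gaussian of variance $d^{-2}$ and use Fourier inversion. For $U$, note that $|U-v|>a$ implies $|\hat U-v|>a/2$ with conditional probability at least $1/2$. The same argument applies to $g$.

### B. Decay of the characteristic function

**Lemma 2.** *Let $(\mu,z)$ be close to $v$ and let $d^3\le\Lambda\le N^{10}$. Suppose that $|\phi(s)-\mathcal T\mu(e^{isg})|\le d^{-2}$ for $s\le\Lambda$. Then $|\phi|\le1-cd^{-0.7}$ on $[d^{0.2},\Lambda]$ and $|\phi|\le Cd^{-2}$ on $[d^{1.25},\Lambda]$.*

*Proof.* By (2) and (9), we may insert in $\mathbb Ee^{-is/\hat U}$ the event that $K$ is regular and a fixed smooth cutoff $\vartheta(\hat U)$ around $v$. The Fourier transform of $\vartheta(u)e^{-is/u}$ is bounded. By integration by parts it is $O_n((s+|t|)^{-n})$ outside $[s/C,Cs]$. Hence, for $d^{0.55}\le s\le\Lambda$,

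$$|\phi(s)|\le Cd^{-2}+Cs\sup_{s/C\le t\le Cs}\big|\mathbb E[e^{itU};K\text{ regular}]\big|.\tag{10}$$

The last expectation is at most $|\phi(t/d)|^{d/100}$ in modulus. For $t\le d^{0.95}$ it is also at most $e^{-ct^2/d}+N^{-c}$, by (5) and (9). Thus $|\phi|\le Cd^{-2}$ on $[d^{0.55},d^{0.9}]$.

Characteristic functions satisfy $1-|\phi(ns)|^2\le n^2(1-|\phi(s)|^2)$ for integers $n$. Taking $n\le2d^{0.35}$ gives the first asserted bound on $[d^{0.2},d^{0.9}]$. Then (10) gives the second on $[d^{1.25},d^{1.85}]$.

The same inequality extends the first bound across $[d^{0.9},d^{1.25}]$, and (10) extends the second up to $d^{2.8}$. From there on, (10) extends the second bound from $[d^{1.25},s_1]$ to $[d^{1.25},2s_1]$, with a negligible last term. ∎

If also $\Lambda\operatorname{Im}z\ge d$, then $|\mathbb E[e^{itU};K\text{ regular}]|$ has negligible integral over $t\ge d^3$. By (2) and (6),

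$$\|\mathcal T\mu(e^{isg})-\Phi\|\lesssim N^{-2.4\beta}.\tag{11}$$

Lemma 2 applies to $(\mu_v,E_v)$ with $\Lambda=N^{10}$. Adding $iN^{-5}$ to $z$ in (11), we find that the residual of this pair is

$$r(s)=\mathbb E\big[e^{is\iota(U)}-e^{-is/U'}\big]+O(N^{-2\beta}),\qquad U'=U+N^{-5}\mathcal C.\tag{12}$$

So $\|r\|\le N^{-c}$, and $\|r\|\le N^{-\beta+o(1)}$ when $v=1+o(1)$. Since $w-v=ir'(0)$, interpolation gives the same bounds for $|w-v|$.

### C. Reduction to a scalar equation

**Lemma 3.** *There is $C_1$ such that, for $|w-v|+\|R\|\le d^{-2C_1}$, Eq. (8) has a unique solution $y=Y(w,R)$ within $d^{-C_1}$ of $y_v$. It is analytic in $(w,R)$.*

*Proof.* The linearization at $y_v$ is $1-\mathcal A$, where $\mathcal Af=\mathcal K(e^{y_v}f)$. We have $\|\mathcal K\|\lesssim1$ and $|e^{y_v}|\le1$. By the contraction principle it suffices to show $\|\mathcal A^n\|\le1/2$ for some fixed $n$.

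Write $\mathcal A^nf(t_0)$ as an integral over $t_1,\dots,t_n$. For $0<j<n$, the variable $t_j$ appears through

$$t_j\,\chi(t_j)\,\big(B(t_{j-1}t_j/d)-1\big)\big(B(t_jt_{j+1}/d)-1\big)\,\mathbb Ee^{it_jU}.$$

Suppose that $t_j$ carries the cutoff $\chi_T$ and that $t_{j\pm1}\le2T$. Put $T'=d^{0.1}\max(1,T/d)$. On $t_j\ge T'$, each derivative of the amplitude gains a factor $Cd^{-0.05}$, by the bounds on $B^{(j)}$. Moreover $U\ge1/2$ with probability $1-N^{-c}$. Integration by parts therefore replaces $\chi_T$ by $\chi_{T'}$, with an error smaller than every power of $1/d$.

Four passes take $T$ through $d^3,d^{2.1},d^{1.2},d^{0.3},d^{0.1}$ and restrict $t_4,\dots,t_{n-4}$ to $[0,2d^{0.1}]$. Each of these variables then contributes $Cd^{0.2}$, and each factor $B-1$ between two of them contributes $Cd^{-0.8}$. Hence $\|\mathcal A^n\|\le C_nd^{C-0.6n}$, with $C$ independent of $n$. ∎

The solutions for nearby $v$ agree, by uniqueness and Lemma 1(a). On a strip of width $d^{-C}$ around $[0.9,v_+]$, define

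$$Z(w,R)=w-i\int\chi e^{Y(w,R)},\qquad Z(w)=Z(w,0).$$

Cauchy's estimates bound every fixed derivative by $d^C$. Since $\mathcal K$ maps $L^1$ to $L^\infty$ with norm $\lesssim1$, expansion of (8) gives

$$Z(w,R)=Z(w)+\ell_w(R)+O\big(d^C\|R\|_{L^2}^2\big),\qquad \ell_w(R)=-i\int\chi e^{Y}(1-\mathcal A)^{-1}R.\tag{13}$$

Here $Y$ and $\mathcal A$ are taken at $(w,0)$. As functionals on $L^1$, both $\ell_w$ and $\partial_w\ell_w$ have norm $\lesssim1$. Every pair $(\mu,z)$ close to some $v$ lies in the range of Lemma 3, so

$$y=Y(w,R),\qquad z=Z(w,R).\tag{14}$$

In particular $Z(v)=E_v+O(N^{-c})$, with error $N^{-\beta+o(1)}$ for $v=1+o(1)$. Lemma 1(a) now gives $Z(w)=w+1/w+o(1)$ in $C^2$.

Thus $\operatorname{Re}Z'$ vanishes at a real point $v_0=1+o(1)$. Near $v_0$, interpolation bounds $\operatorname{Im}Z'$ and $\operatorname{Im}Z''$ on the real axis by $N^{-\beta+o(1)}$. Hence $Z'$ has a zero $w_c$ within $N^{-\beta+o(1)}$ of $v_0$. We define

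$$z_c=Z(w_c)=\lambda_c-i\Gamma.\tag{15}$$

Then $\lambda_c=2+o(1)$ and $|\Gamma|\le N^{-\beta+o(1)}$. The matching lower bound is proved in the Appendix.

**Lemma 4.** $\Gamma\ge N^{-\beta-o(1)}$.

By Taylor's formula, $Z(w)=z_c+\zeta(w)^2$, where $\zeta(w)=(w-w_c)\sqrt{a(w)}$ and $a(w)$ is a weighted mean of $Z''/2$ on $[w_c,w]$. The derivative $\zeta'$ is within $o(1)$ of that of $(w-1)/\sqrt w$. So $\zeta$ is bi-Lipschitz on the strip, and it is real up to $N^{-c}$ on the real axis.

Near $w_c$ we have $|\operatorname{Im}a|\le d^C|\operatorname{Im}w|+N^{-\beta+o(1)}$. Hence, for $|w-w_c|\le N^{-c}$,

$$\operatorname{Im}\zeta(w)=(1+o(1))\operatorname{Im}w+O(N^{-\beta+o(1)}).\tag{16}$$

## V. Statistics of the local density of states

### A. Removing one vertex

Let $z=E+i\eta$ and $G=(H-z)^{-1}$. From now on $\mu$ is the empirical law of the $G_{xx}$, and $m=\mu(g)$. Put

$$I_x=\operatorname{Im}G_{xx},\qquad u_x=-1/G_{xx},\qquad \theta_x=I_x/|G_{xx}|.$$

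A superscript $(x)$ refers to the graph without $x$, and $\mathbb E_x$ is the expectation given that graph. We use the standard identities

$$u_x=z+\frac1d\sum_{k,l\sim x}G^{(x)}_{kl},\qquad \sum_l|G_{kl}|^2=\frac{I_k}\eta,$$

$$G_{kk}-G^{(x)}_{kk}=\frac{G_{kx}^2}{G_{xx}},\qquad G_{kx}=-\frac{G_{xx}}{\sqrt d}\sum_{l\sim x}G^{(x)}_{kl}.\tag{17}$$

The second is the Ward identity. Together they imply

$$|\mu(f)-\mu^{(x)}(f)|\le\operatorname{Lip}(f)\frac{\theta_x}{N\eta}+\frac{2\|f\|_\infty}N.\tag{18}$$

We may replace the neighbours of $x$ by a Poisson($d$) number of independent uniform vertices. This costs $\lesssim1/N$ in total variation. For upper bounds on nonnegative quantities with $K\le d^2$, it costs at most a factor $2$. Both statements also hold given $K$. After this replacement, separating the diagonal terms in (17) gives

$$u_x=U+\Sigma,\qquad \mathbb E_x|\Sigma|^2\lesssim\frac{\operatorname{Im}m^{(x)}}{N\eta},\tag{19}$$

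where $U$ is built from $\mu^{(x)}$.

Let $F$ and $S$ be functions of the graph that are invariant under relabelling, and let $f_x$ be a covariant family. Symmetry gives

$$\mathbb EF\Big(\frac1N\sum_xf_x-S\Big)=\mathbb E(F-F^{(x)})(f_x-S)+\mathbb EF^{(x)}(\mathbb E_xf_x-S^{(x)})+\mathbb EF^{(x)}(S^{(x)}-S).\tag{20}$$

The next consequence is in the spirit of Chatterjee's concentration method [17].

**Lemma 5.** *Let $|f|,|S|\le1$, $0\le\Xi\le1$ and $V=\mu(f)-S$, with $S$ and $\Xi$ invariant. Suppose that removing a vertex changes $\Xi$, $S$ and $V$ by at most $\gamma\le1$. Suppose also that $|\mathbb E_xf(G_{xx})-S^{(x)}|\le\sqrt\gamma$ when $\Xi^{(x)}\ne0$. Then $\Xi|V|\le N^{a}\sqrt\gamma$ w.o.p., for each fixed $a>0$.*

*Proof.* We may take $V$ real. Put $Y=\Xi V$ and $F=\Xi Y^{2n-1}$ in (20). Then

$$\mathbb EY^{2n}\le C_n\gamma\,\mathbb E(|Y|+\gamma)^{2n-2}+C_n\sqrt\gamma\,\mathbb E(|Y|+\gamma)^{2n-1}.$$

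So $\|Y\|_{2n}\le C_n\sqrt\gamma$ for every $n$. ∎

### B. Regularity of the self-energy

Fix $\epsilon>0$, small in terms of $b$, and then $\nu>0$, small in terms of $\epsilon$. We write $X\preceq Y$ for $|X|\le N^{C\nu}Y$, with $C$ independent of $\epsilon$ and $\nu$. Put

$$\rho=\operatorname{Im}\sqrt{z-z_c},\quad \Theta=\rho|z-z_c|^{1/2},\quad \Theta_0=(\lambda_c-E)_++\Gamma,\quad \Psi^2=\frac1{N\eta\rho}.$$

We work in the domain

$$\mathcal D=\{|E-\lambda_c|\le2\eta_0,\ \eta\le\eta_0,\ \Psi^2\le N^{-\epsilon}\},\qquad \eta_0=N^{-\epsilon}.$$

There

$$\Theta\asymp\rho^2+\eta+\Gamma\asymp\Theta_0+\eta,\qquad cN^{\epsilon/2}(\eta+\Gamma)\le\rho\le CN^{-\epsilon/2}.\tag{21}$$

Define the deterministic point $w_z$ by $\zeta(w_z)=\sqrt{z-z_c}$. Let $\mathcal N=\mathcal N(z)$ be the largest of

$$\begin{aligned}
\mathcal N_1&=\max\Big(\frac{\operatorname{Im}m}\rho,\ \frac\rho{\operatorname{Im}m},\ N^{\epsilon/3}\|\phi-\phi_{v_0}\|,\ \frac{|w-w_z|}{N^\nu\rho}\Big),\\
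\mathcal N_2&=d\sup_{d^2\le s\le N^{3\nu}/\rho}|\phi(s)|,\qquad \mathcal N_3=d\,\mu\big(e^{-N^\nu\operatorname{Im}g/\rho}\big).
\end{aligned}\tag{22}$$

A graph is *good* if $\mathcal N\le100$. We use this notion also for graphs on $N-O(d^2)$ vertices with the same edge probability. By (17) and (18), when either side is bounded,

$$|\mathcal N_i-\mathcal N_i^{(x)}|\le N^{4\nu}\Psi^2(\theta_x+\rho).\tag{23}$$

**Lemma 6.** *Fix a good graph, a real vector $h$ and $d/200\le K\le d^2$. Let $k_1,\dots,k_K$ be independent uniform vertices. Put $a=h+\sum_i\delta_{k_i}$ and $Q(a)=a^{\mathsf T}Ga$. Then $\operatorname{Im}Q(a)\ge N^{-2\nu}\rho$ w.o.p., and $\mathbb Ee^{isQ(a)}$ is negligible for $s\ge d^2$. Both statements are uniform in $h$ and $s$.*

*Proof.* For $s>N^{3\nu}/\rho$ the second claim follows from the first, so let $s\le N^{3\nu}/\rho$. Put $\xi=N^{\epsilon/10}$. Fix a target power of $1/N$. All constants below may depend on it.

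The vertices with $I_k>\xi\rho$ form a fraction $O(1/\xi)$. Up to the target error, only $O(1)$ samples are of this kind. Condition on those and absorb them into $h$. The other samples are independent and uniform on the remaining vertices, and they satisfy $|\mathbb Ee^{isG_{k_ik_i}}|\le C/d$.

The function $(\operatorname{Im}Q)^{1/2}$ is a norm. If $s\operatorname{Im}Q(h)>\xi^2$, then $s\operatorname{Im}Q(a)\ge\xi^2/4$ and there is nothing to prove. Otherwise set

$$t_{0i}=2s(Gh)_{k_i},\qquad t_{ij}=2sG_{k_ik_j},$$

and call a pair $e$ *strong* if $|t_e|>1/\xi$. By the Ward identity, a pair is strong with probability at most $1/\xi$, conditionally on one endpoint. For pairs forming a forest these bounds multiply, by integrating out leaves. Hence, up to the target error, the set $J$ of samples that belong to a strong pair has bounded size.

Fix a value $J_0$ of $J$ and expand $e^{isQ(a)}\mathbf 1(J=J_0)$. It equals a function of $(k_i)_{i\in J_0}$, bounded by $1$, times

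$$\prod_{i\notin J_0}e^{isG_{k_ik_i}}\prod_{e\not\subset J_0\cup\{0\}}(1+\omega_e),\qquad 1+\omega_e=e^{it_e}\mathbf 1(e\text{ not strong}).$$

Expand the last product, keeping the monomials of degree less than $n$. Every subproduct of the $1+\omega_e$ is bounded by $2$. So the remainder is at most $2\sum_{|\mathcal E|=n}\prod_{e\in\mathcal E}|\omega_e|$. Any $n$ pairs contain a forest with at least $\sqrt n/2$ edges. The remainder therefore has expectation at most $2d^{4n}(3/\xi)^{\sqrt n/2}$, which is below the target for large fixed $n$.

Each retained monomial involves $O(1)$ samples. Integrating out the others gives the negligible factor $(C/d)^{K-O(1)}$. There are $\lesssim1$ choices of $J_0$ and of the monomial. This proves the second claim in this range of $s$.

For the first claim take $s=N^{3\nu}/\rho$. By the bound on $\mathcal N_3$, all but a fraction $C/d$ of the vertices have $I_k\ge N^{-\nu}\rho$. So, up to the target error, some $i\notin J$ has $I_{k_i}\ge N^{-\nu}\rho$. For this $i$ we have $\operatorname{Im}(Ga)_{k_i}\ge I_{k_i}/2$. Cauchy–Schwarz for the positive matrix $\operatorname{Im}G$ gives $\operatorname{Im}Q(a)\ge I_{k_i}/4$. ∎

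We record two consequences. Put $M=N^{3\nu}/\rho$. First, w.o.p. on $\{\mathcal N\le99\}$,

$$\operatorname{Im}u_x\ge d/M\ \text{ for all $x$ of regular degree},\qquad \max_xI_x\lesssim M.\tag{24}$$

For the second bound, $(H-z)G=1$ and the Ward identity give

$$|z|\sqrt{I_x}\le\sqrt\eta+d^{-1/2}\sum_{k\sim x}\sqrt{I_k}.$$

By a union bound, w.o.p. no vertex has more than $d^{1/4}$ neighbours of irregular degree. Maximizing over the irregular $x$ gives the claim.

Second, condition on a good $H^{(x)}$, on a regular degree $K\le d^2$, and on at most two neighbours of $x$. Then, for $a\ge1/N$,

$$\mathbb P(|u_x|\le a)\le4a\operatorname{Re}\int_0^\infty e^{-ta}\,\mathbb Ee^{itu_x}\,dt\lesssim a.\tag{25}$$

### C. Moments

**Lemma 7.** *Let $\mathcal G=\{\mathcal N\le50\}$. For fixed $q>1$,*

$$\mathbb E\mathbf 1_{\mathcal G}I_x^q\le C\rho^q+N^{C\nu}M^{q-1}\Gamma,\qquad \mathbb E\mathbf 1_{\mathcal G}\big(\theta_x^2+\min(1,I_x)^2\big)\preceq\Theta.\tag{26}$$

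*Proof.* Put $\mathcal G_j=\{\mathcal N\le50+j/d^2\}$ for $j\le d^2$. By (23), removing a vertex takes $\mathcal G_j$ into $\mathcal G_{j+1}$.

Call a neighbour $k$ of $x$ *atypical* if $|G^{(x)}_{kk}+1|>\nu$. By (9), there is a constant $n_0$ such that $x$ has more than $n_0$ atypical neighbours with probability at most $N^{-10}$. Set

$$C_0=4n_0/\nu,\qquad p=1+\nu,\qquad \omega(g)=\min(|g|,M)^p\,\mathbf 1(|g|>C_0).$$

Let $a_j$ be the maximum of $\mathbb E\mathbf 1_{\mathcal G_j}\omega(G_{xx})$ over graph sizes between $N-j$ and $N$. We first show that $a_j\preceq\Gamma$ for $j\le d^2/2$. There are three contributions.

*Extreme degrees.* Irregular degrees contribute at most $M^pN^{-2.4\beta}\preceq\Gamma$. Degrees above $(2-5\nu)d$ have probability $\preceq\Gamma$. By (25), the conditional mean of $\omega(G_{xx})$ is then $\lesssim M^\nu$.

*Dangerous pairs.* Call $k\ne l$ *dangerous* if $|G_{kl}|>2C_0$, or if $|G_{kl}|>d^{-5}$ and one of $|G_{kk}|,|G_{ll}|$ exceeds $C_0$.

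If $|G_{kk}|>C_0$, the Ward identity bounds the fraction of its dangerous partners by $d^C\min(1,I_k/N\eta)\lesssim\rho\,\omega(G_{kk})$. If both diagonal entries are at most $C_0$ and $|G_{kl}|>2C_0$, then (17) gives

$$|G^{(l)}_{kk}|>C_0\qquad\text{and}\qquad\sum_{i\sim l}|G^{(l)}_{ki}|>2\sqrt d.$$

Given $H^{(l)}$, this has probability $\lesssim\rho\,\omega(G^{(l)}_{kk})$. Apply these two bounds in $H^{(x)}$ and use (25). The event that $x$ has a dangerous pair of neighbours then contributes $\lesssim M^\nu\rho\,a_{j+2}$.

*The remaining case.* Now any pair of neighbours with $|G^{(x)}_{kl}|>d^{-5}$ has bounded diagonal and off-diagonal entries. A vertex with bounded diagonal entry has only a fraction $\lesssim1/(N\eta)$ of such partners. By the forest argument of Lemma 6, there are $O(1)$ such pairs except with probability $N^{-10}$. So the absolute values of the off-diagonal entries between neighbours sum to $O(1)$.

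The typical neighbours contribute at most $2-3\nu$ to $|u_x-z|$. If $|G_{xx}|>C_0$, some atypical neighbour must therefore have $|G^{(x)}_{kk}|\ge\nu d/n_0$. By (17),

$$|G_{kk}|\ge|G^{(x)}_{kk}|\Big(\frac{|G_{xx}||G^{(x)}_{kk}|}{2d}-1\Big)\ge cd\,|G_{xx}|.$$

Since $|G_{xx}|\le M/d$, it follows that $\omega(G_{xx})\le(cd)^{-p}\sum_{k\sim x}\omega(G_{kk})$. All degrees are at most $Cd$ except with probability $N^{-10}$. Summing over $x$, this case contributes at most $Cd^{-\nu}a_j$.

Altogether $a_j\le N^{-\epsilon/4}a_{j+2}+N^{C\nu}\Gamma$. Iterating from $a_j\le M^p$ gives $a_j\preceq\Gamma$.

We now use Rosenthal's inequality [18]. For independent centred Hilbert-space vectors $Y_k$ and $q\ge1$, it states that

$$\mathbb E\Big\|\sum Y_k\Big\|^{2q}\le C_q\Big[\Big(\sum\mathbb E\|Y_k\|^2\Big)^q+\sum\mathbb E\|Y_k\|^{2q}\Big].$$

Apply it to row $x$ of the adjacency matrix, in the norm defined by $\operatorname{Im}G^{(x)}$. The mean of this row has squared norm at most $d^2/(N\eta)\le\rho$. Hence

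$$\mathbb E_x(\operatorname{Im}u_x)^q\le C\rho^q+Cd^{1-q}\mu^{(x)}\big((\operatorname{Im}g)^q\big).$$

By (24), $I_x^q\le C(\operatorname{Im}u_x)^q+d^CM^{q-1}\omega(G_{xx})$. Iterating through the $\mathcal G_j$ gives the first bound in (26).

For the second, use

$$\theta_x+\min(1,I_x)\le C\min(1,\operatorname{Im}u_x)+2\cdot\mathbf 1(|G_{xx}|>C_0).$$

Apply Rosenthal's inequality with $q=2$ to the vertices with $|G^{(x)}_{kk}|\le C_0$. The probability of having any other neighbour is at most $d\,\mu^{(x)}(\omega)$. Therefore

$$\mathbb E_x\min(1,\operatorname{Im}u_x)^2\le C\rho^2+\frac Cd\,\mu^{(x)}\big(\min(1,\operatorname{Im}g)^2\big)+d\,\mu^{(x)}(\omega).$$

The same iteration and (21) finish the proof. ∎

## VI. Convergence of the density of states

Put $X=z-Z(w)$ and $V=\operatorname{Im}m-\operatorname{Im}(w-z)$.

### A. The initial scale

**Lemma 8.** *With probability $1-o(1)$, for $\eta=\eta_0$ and all $|E-\lambda_c|\le2\eta_0$,*

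$$|X|\le N^{-\epsilon}\Gamma,\qquad |V|\le\Gamma,\qquad |w-w_c|+\|\phi-\phi_{v_0}\|\lesssim N^{-\epsilon/2}.$$

*Proof.* The map $u\mapsto-1/u$ is $\eta_0^{-2}$-Lipschitz on $\operatorname{Im}u\ge\eta_0$. So (18), (19) and Lemma 5 give, w.o.p. for each $|f|\le1$,

$$|\mu(f)-\mathcal T\mu(f)|\le N^{-1/2+4\epsilon}(1+\operatorname{Lip}f).$$

By a net argument this holds simultaneously for bounded $E$ and for the following functions: $e^{isg}$ with $s\le N^{2\epsilon}$, ramps in $\operatorname{Re}g$ of width $N^{-1/10}$, and $\eta_0g$.

We start at $E=E_{v_+-1}$. For large $v_+$ there is no eigenvalue within distance $10$, so $|G_{xx}|\le0.1$ and $I_x\le\eta_0$. On real laws, the map defined by $-1/\max(E+d^{-1}\sum g_i,2)$ contracts $W_1$ by a factor $1/4$. It fixes both $\mu_{v_+-1}$ and the empirical law of $\operatorname{Re}G_{xx}$ up to $O(\eta_0)$. So $(\mu,z)$ is close to $v_+-1$.

Now decrease $E$ continuously to $\lambda_c-2\eta_0$. Suppose that $(\mu,z)$ is within $N^{-\epsilon/4}$ of a reference pair. Lemma 2 and (11) give $\|R\|\le N^{-1/2+5\epsilon}+N^{-2\beta}$. Then (14) gives the bound on $X$. The bound on $V$ follows in the same way, since $\mathcal T\mu(g)=i\int_0^\infty e^y$.

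It follows that $\zeta(w)^2=E-\lambda_c+O(\eta_0)$. By continuity from the starting point,

$$\zeta(w)=(E-\lambda_c)_+^{1/2}+O(N^{-\epsilon/2}).$$

Hence $w$ is within $CN^{-\epsilon/2}$ of some $v\in[0.9,v_+]$. By (14), $(\mu,z)$ is within $d^CN^{-\epsilon/2}$ of the corresponding reference pair. This improves the assumption, which therefore persists. ∎

### B. The local law

**Proposition 9.** *Let $|E_1-\lambda_c|\le\eta_0$. Let $\eta_0>\eta_1>\dots>\eta_n$ be deterministic, with $\eta_j\le2\eta_{j+1}$ and $n=O(\log N)$, and assume $z_j=E+i\eta_j\in\mathcal D$. Suppose that either*

*(i) $E=E_1+O(\Gamma)$ is deterministic and $\eta_n\ge\Gamma/d$, or*

*(ii) $E$ is uniform on $[E_1-\Gamma,E_1+\Gamma]$.*

*Then, with probability $1-o(1)$, $\mathcal N\le10$ and $\operatorname{Im}m=(1+o(1))\rho$ at every $z_j$.*

*Proof.* We prove by induction that at $z_j$

$$|X|\le(j+1)N^{-\epsilon/4}\Theta_0,\quad |V|\le N^{-\epsilon/5}\rho,\quad \mathcal N\le10,\quad \mu(\operatorname{Im}g\le N^{-\nu/2}\rho)\le d^{-2}.\tag{27}$$

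Each step will fail with probability $O(d^{-2})$.

The first bound gives $\zeta(w)=\pm\sqrt{z-z_c}+o(\rho)$. The second bound, (16) and $\operatorname{Im}m>0$ select the plus sign. So (27) implies $|w-w_z|=o(\rho)$ and $\operatorname{Im}m=(1+o(1))\rho$.

Assume (27) down to $z'=z_j$, and let $z=z_{j+1}$. The starting point $z_0$ is treated at the end.

*Step 1: a priori bounds.* By Harnack's inequality, $I_k(z)/I_k(z')\in[1/2,2]$ and $|G_{kk}(z)-G_{kk}(z')|\le CI_k(z)$. Thus $w$ and $\phi$ change by $\lesssim\rho$, and the total change of $\phi$ since $z_0$ is $\lesssim N^{-\epsilon/2}$. Hence $\mathcal N_1(z),\mathcal N_3(z)\le10$.

Let $|f|\le1$ and $\operatorname{Lip}f\le N^{3\nu}/\rho$. Apply Lemma 5 with a Lipschitz cutoff of $\mathcal N_1$ as $\Xi$. For $S$ take the mean of $f(-1/U)$ times a Lipschitz cutoff that removes $|U|\le1/4$. By (9), (18) and (19), its hypotheses hold with $\gamma=N^{-c}$. So, w.o.p. on $\{\mathcal N_1\le10\}$,

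$$|\mu(f)-\mathcal T\mu(f)|\le N^{-c}.\tag{28}$$

A net in $s$ and Lemma 2 give $\mathcal N_2(z)\le1$.

*Step 2: the residual.* Let $\Xi=\prod_{i\le j+1}\vartheta(\mathcal N(z_i))$, where $\vartheta$ decreases linearly from $1$ at $10$ to $0$ at $20$. Harnack's inequality for $\arg u_x$ and $\pi-\arg u_x$ gives $\theta_x(z_i)\le C(\eta_i/\eta)\theta_x(z)$. By (23) and (26),

$$|\Xi-\Xi^{(x)}|\le\varepsilon_x:=N^{5\nu}\Psi^2(\theta_x+\rho)\mathbf 1_{\mathcal G},\qquad \|\varepsilon_x\|_2\preceq\Psi^2\Theta^{1/2}.$$

Suppose that $\Xi$ or $\Xi^{(x)}$ is nonzero. Then, at both $z$ and $z'$, removing $x$ changes $\phi$, $\Phi$, $w$ and $\operatorname{Im}m$ by at most $\rho\varepsilon_x$. Since $Z'(w)\preceq|z-z_c|^{1/2}$, we also have $X\preceq\Theta$ and $X-X^{(x)}\preceq\Theta\varepsilon_x$.

Write $e^{isG_{xx}}$ using (6). Lemma 6 and (2) allow us to insert $\chi$. Expand $e^{it(U+\Sigma)}$ to first order in $\Sigma$. The second derivative is at most $t^2$, because the segment from $U$ to $u_x$ lies in the upper half-plane. With $\mathbf f_s=(e^{isG_{kk}})_k$, we obtain on $\{\Xi^{(x)}\neq0\}$

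$$\mathbb E_xe^{isG_{xx}}-\Phi^{(x)}(s)\lesssim\Psi^2\rho^2+\Gamma^2+\mathcal J^{(x)},\qquad \mathcal J=\frac1{N^2}\int_0^{2d^2}|\mathbf f_{s'}^{\mathsf T}G\,\mathbf f_{s'}|\,ds'\lesssim\frac1{N\eta}.\tag{29}$$

Use (20) with $F=\Xi^2\,\overline{r(s)}$, $f_x=e^{isG_{xx}}$ and $S=\Phi(s)$. Here $F-F^{(x)}\lesssim(\Xi|r|+\varepsilon_x+\rho)\varepsilon_x$. For $A=\|\Xi r(s)\|_2$ this gives

$$A^2\preceq(A+\Theta^{1/2})\Psi^2\Theta^{1/2}+(A+\Psi^2\Theta^{1/2})(\Psi^2\rho+\Gamma^2).$$

Hence $\mathbb E\,\Xi^2\|R\|_{L^2}^2\preceq\Psi^2\Theta+\Gamma^4$, at both $z$ and $z'$.

*Step 3: the increment of $X$.* Let $\Delta$ denote the value at $z$ minus the value at $z'$. Take $F=\Xi^2\,\overline{\Delta X}/\Theta$, so that $F\preceq1$ and $F-F^{(x)}\preceq\varepsilon_x$. Apply (20) with $f_x=\Delta e^{isG_{xx}}$ and $S=\Delta\Phi(s)$.

Taking the difference makes both of these small: $f_x\lesssim\min(1,I_x)$ and $S\lesssim\rho$. By Cauchy–Schwarz and (26), the first and third terms of (20) are $\preceq\Psi^2\Theta$. The second is bounded by (29).

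By (13) and (14), $\Delta X$ equals $\ell_{w_z}(\Delta R)$ up to errors $\preceq\rho\|R\|_{L^2}+\|R\|_{L^2}^2$, taken at $z$ and $z'$. Step 2 controls these errors. Since $\rho^2\le\Theta$, the linear one is absorbed by the arithmetic–geometric mean inequality. We obtain

$$\mathbb E\,\Xi^2|\Delta X|^2\preceq\Theta\Big(\Psi^2\Theta+\Gamma^2+\mathbb E\,\Xi^{(x)}\big(\mathcal J^{(x)}(z)+\mathcal J^{(x)}(z')\big)\Big).\tag{30}$$

If $\eta\ge\Gamma/d$, then $\mathcal J\lesssim1/(N\Gamma)$. Otherwise we are in case (ii). Let $\mathbf f_s^\circ$ be the vector $\mathbf f_s$ at $E_1+i\Gamma$, which does not depend on $E$. On the support of the cutoff, summing the increments of $G_{kk}$ over the scales below $2\Gamma$ gives $\|\mathbf f_s-\mathbf f_s^\circ\|^2\lesssim N\rho$. Also

$$|\mathbf f_s^{\mathsf T}G\,\mathbf f_s|\le2\langle\mathbf f_s^\circ,|G|\mathbf f_s^\circ\rangle+2\eta^{-1}\|\mathbf f_s-\mathbf f^\circ_s\|^2.$$

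The average of $|G|$ over $E$ has norm $\lesssim1/\Gamma$. So in all cases the expectation on the right of (30) is $\lesssim1/(N\Gamma)+\Psi^2\rho^2$.

We claim that the right side of (30) is $\preceq N^{-\epsilon}\Theta_0^2$. If $\eta\le\Theta_0$, this follows from $\Theta\asymp\Theta_0$ and $N\Gamma^2\ge N^\epsilon$. If $\eta>\Theta_0$, then $\Theta\asymp\eta$. In that case $\Psi^2\Theta^2$ and $\Theta\mathcal J$ are $\lesssim1/N$, and $\Theta\Gamma^2\le CN^{-\epsilon}\Gamma^2$. Markov's inequality now gives the first bound in (27).

*Step 4: the imaginary part.* Use (20) with

$$F=\Xi V/\rho,\qquad f_x=I_x\mathbf 1(x\text{ has regular degree}),\qquad S=\operatorname{Im}(w-z).$$

Again $F\preceq1$ and $F-F^{(x)}\preceq\varepsilon_x$, so the first and third terms are $\preceq\Psi^2\rho$. Since $I_x=\operatorname{Re}\int_0^\infty e^{itu_x}dt$, Lemma 6 and (19) bound the second by $N^{C\nu}(\Psi\rho+\Gamma^2+M/N)$. By (2) and (24), the omitted irregular vertices contribute $\preceq\Gamma^{0.3}\rho$. Thus $\mathbb E\,\Xi V^2\preceq N^{-\epsilon/2}\rho^2$, which gives the second bound in (27).

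*Step 5: the typical local density.* Take $q=1+\nu$ in (26). By (21), the right side is $O(\rho^q)$. So $\mu((\operatorname{Im}g)^q)\le d^2\rho^q$ except with probability $O(d^{-2})$.

Put $\pi(a)=\mu(\operatorname{Im}g\ge a)$. Since $\operatorname{Im}m\ge\rho/10$, Hölder's inequality gives $\pi(\rho/20)\ge d^{-C}$. If $|U|\le2$ and some $\operatorname{Im}g_i\ge a$, then $\operatorname{Im}(-1/U)\ge a/(4d)$. Applying (28) to a ramp therefore gives

$$\pi\big(a/(8d)\big)\ge1-e^{-d\pi(a)}-N^{-c}.$$

A bounded number of iterations yields $\pi(d^{-C}\rho)\ge1-d^{-2}$. This is the last bound in (27).

*The starting point.* At $z_0$, Lemma 8 gives the first two bounds in (27), and hence $\mathcal N_1\le10$. Step 1 gives (28) and $\mathcal N_2\le1$.

Step 5 then gives the remaining bounds, because at this scale its moment estimate needs only $\mathcal N_1$. Indeed, take $M=d/\eta_0$ in the proof of Lemma 7. Then (24) is trivial, and $\omega\le M^p$ replaces (25). Dangerous pairs form a fraction $\lesssim1/(N\eta_0)$. This gives $a_j\le N^{3\epsilon}\Gamma$, which suffices. ∎

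*Proof of Theorem 1.* We may decrease $\epsilon$. By Proposition 9(i), $\operatorname{Im}m/\rho\to1$ in probability at $E_1+\Gamma(x+i\theta)$, for all fixed $x$ and $\theta>0$. Harnack's inequality makes the convergence locally uniform.

For $\varphi\in C_c^2(\mathbb R)$, Poisson smoothing at height $\theta$ changes $\varphi(x)$ by $O(\theta/(1+x^2))$. Letting $N\to\infty$ and then $\theta\to0$ gives

$$\sum_\alpha\varphi\Big(\frac{\lambda_\alpha-E_1}\Gamma\Big)=N\int\varphi\Big(\frac{\lambda-E_1}\Gamma\Big)\varrho(\lambda)\,d\lambda+o\big(N\Gamma\varrho(E_1)\big)$$

in probability. Since $\varrho(E_1+\Gamma x)\asymp\varrho(E_1)$ for bounded $x$, we may approximate the indicator of $[-a,a]$ from both sides. ∎

## VII. Statistics of the wave-function amplitudes

We prove Theorem 2. Its hypothesis gives $|E_1-\lambda_c|\le N^{-\epsilon}$ for small $\epsilon$. Let $E$ be uniform on $\mathcal I$, and put

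$$\eta=\frac{N^{2\epsilon}}{N\varrho(E_1)},\qquad \eta'=N^\epsilon\eta\ll\Gamma.$$

Proposition 9 applies at $E+i\eta$, at $E+i\eta'$ and at $z^\circ=E_1+i\Gamma$. At all three points $\rho\asymp\varrho(E_1)$. The window $\mathcal W=\{\alpha:|\lambda_\alpha-E|\le\eta'\}$ has at most $2N\eta'\operatorname{Im}m(E+i\eta')\le CN^{3\epsilon}$ elements.

**Upper bound on $P_q$.** Let $q>1$. For $\alpha\in\mathcal W$ we have $\psi_\alpha(x)^2\le2\eta'I_x(E+i\eta')$. By (26) and Markov's inequality, with probability $1-o(1)$,

$$\max_{\alpha\in\mathcal W}P_q(\psi_\alpha)\le N^{1-q+O_q(\epsilon)}\big(1+\Gamma\rho^{1-2q}\big)=N^{(1-q)D_q+O_q(\epsilon)}.\tag{31}$$

**Part (a).** Let $\mathcal E\subset\mathcal I$ be the set of $E$ at which (31) and the local laws at $\eta$ and $\eta'$ hold. With probability $1-o(1)$ it has relative measure $1-o(1)$. Hence

$$N\int_{\mathcal E}\operatorname{Im}m(E+i\eta)\,dE=(1+o(1))\,\pi N\int_{\mathcal I}\varrho.$$

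Each eigenvalue contributes at most $\pi$ to the left side. By comparison with the Poisson kernel at height $\eta'$, those farther than $\eta'$ from $\mathcal E$ contribute a total fraction $O(\eta/\eta')$.

So at least $(1-o(1))N\int_{\mathcal I}\varrho$ eigenvalues lie within $\eta'$ of $\mathcal E$, and their eigenvectors satisfy the bound in (31). By Theorem 1 they include all but a fraction $o(1)$ of those in $\mathcal I$. As $\epsilon$ is arbitrary, (a) follows for $1<q<\infty$. The case $q\le1$ follows by monotonicity, since $q_c>1$. The case $q=\infty$ follows from $D_\infty(\psi)\ge(1-1/q)D_q(\psi)$.

**Resonant vertices.** It remains to prove the lower bound in (b). We work first at $z^\circ$. Condition on a good $H^{(x)}$ and on $x$ having the degree $k_0$ defined in the Appendix. By Lemma 6, (19) and the bound on $\mathcal N_1$, the conditional mean of $I_x$ differs by $o(1)$ from $\pi$ times the density in (A1) at $0$. It is therefore at least $cd$.

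We have $\operatorname{Im}u_x\le\Gamma+C\sum_{k\sim x}I^{(x)}_k$. By (25), given one neighbour,

$$\mathbb E\big[|u_x|^{-2};\ |u_x|>N^\nu\rho\big]\lesssim N^{-\nu}/\rho.$$

So the event $|u_x|>N^\nu\rho$ contributes $o(1)$ to the mean of $I_x$. Since $I_x\le M$ w.o.p., its complement has conditional probability at least $1/M$. Removing the conditioning on the degree gives

$$\mathbb P_x(|u_x|\le N^\nu\rho)\ge N^{-4\nu}\Gamma\rho.$$

Let $f(g)$ increase linearly in $N^\nu\rho|g|$, from $0$ at $1/2$ to $1$ at $1$. Put $Y=\mu(f)$ and $y_0=N^{-5\nu}\Gamma\rho$. By (18) and $N\Gamma^2\ge N^\epsilon$, we have $|Y-Y^{(x)}|\le y_0/2$. Therefore

$$2y_0\ge\mathbb E\big[f(G_{xx});Y\le2y_0\big]\ge\mathbb E\big[f(G_{xx});Y^{(x)}\le\tfrac32y_0\big]\ge N^\nu y_0\,\mathbb P(Y\le y_0,\ \mathcal N\le10).$$

So $Y>y_0$ with probability $1-o(1)$. By (2), the set $\mathcal R$ of vertices of regular degree with $|u_x(z^\circ)|\le2N^\nu\rho$ then has at least $Ny_0/2$ elements.

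**Lower bound on $P_q$.** The function $\operatorname{Re}\sqrt{u_x/i}$ is positive and harmonic in $z$, and it is comparable to $|u_x|^{1/2}$. For $x\in\mathcal R$, the mean of $|u_x(E+i\eta)|^{1/2}$ over $E\in\mathcal I$ is thus $O((N^\nu\rho)^{1/2})$.

With probability $1-o(1)$, half of $\mathcal R$ therefore satisfies $|u_x(E+i\eta)|\le N^{2\nu}\rho$. By (24), these vertices have $I_x(E+i\eta)\ge N^{-7\nu}/\rho$.

The eigenvalues outside $\mathcal W$ contribute at most $2(\eta/\eta')I_x(E+i\eta')\le CN^{-\epsilon}M$ to this quantity, which is much smaller. Hence

$$\sum_{\alpha\in\mathcal W}\psi_\alpha(x)^2\ge\frac{\eta N^{-7\nu}}{2\rho}\ge\frac1{N\rho^2}$$

for at least $Ny_0/4$ vertices. Since $|\mathcal W|\le CN^{3\epsilon}$, the mean of $P_q$ over $\mathcal W$ is at least

$$N^{-O_q(\epsilon)}\,N\Gamma\rho\,(N\rho^2)^{-q}.$$

Together with the trivial bound $P_q\ge N^{1-q}$, this matches (31). ∎

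## VIII. Conclusions and perspectives

For $b<b_\star/2$, one complex number, $\lambda_c-i\Gamma$, governs the ergodic transition. It fixes the density of states, and the density of states fixes the multifractal dimensions. The high moments come from about $N\Gamma\varrho$ resonant vertices, each with weight about $1/(N\varrho^2)$. The critical window is a power of $N$, far narrower than the logarithmic scales examined numerically in [4].

Two questions are left open here. For $q>q_c$ we proved the matching bound for the local mean of $P_q$, and we expect it to hold for almost every eigenvector. The argument also uses $\Gamma\gg N^{-1/2}$. For $b\ge b_\star/2$ the sample-to-sample fluctuations of the edge should be comparable to $\Gamma$ or larger, so $\lambda_c$ would have to be random.

## Appendix: Lower bound on the width of the critical window

We prove Lemma 4. We work with the reference pair at $v_0$ and with the variable $U'$ of (12). Put $J=[-10/d,10/d]$.

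**The density near zero.** Let $k_0$ be the integer nearest to $dE_{v_0}/|\mu_{v_0}(g)|$. Then $k_0=(2+o(1))d$, so $\mathbb P(K=k_0)=N^{-\beta+o(1)}$.

Given $K=k_0$, the variable $dU$ has mean $O(1)$ and variance $\asymp1$. By Lemma 1(b) it satisfies Lyapunov's condition, and $|\phi_{v_0}(s)|^{k_0}\le e^{-cs^2}$ for $s\le c\sqrt d$. By Lemma 2 and the Cauchy factor, the characteristic function of $dU'$ has absolute integral $o(1)$ over $s\ge c\sqrt d$. Fourier inversion gives a local central limit theorem, and so

$$\text{the density of $U'$ given $K=k_0$ is at least $cd$ on $J$.}\tag{A1}$$

Let $p$ be the density of $U'$ restricted to regular degrees. By Lemma 2 each of its derivatives is $\lesssim1$. By Lemma 1(c) its mass on $J$ is at most $N^{-\beta+o(1)}$. Interpolation and (A1) give

$$\|p\|_{C^1(J)}\le N^{-\beta+o(1)},\qquad\min_Jp\ge N^{-\beta-o(1)}.\tag{A2}$$

**The marginal mode.** Let $\ell=\ell_{w_c}$, $e_g(t)=d(e^{itg/d}-1)$ and $f(g)=-\ell(e_g)$. The function $f$ is entire, each of its derivatives is $\lesssim1$ on the closed upper half-plane, and $f(0)=0$. Since $0=Z'(w_c)=1+\ell(it)$, also $f'(0)=1$.

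The same identity and (13) give $\ell\mathcal L=\ell$, where

$$\mathcal L\varphi(t)=-t\int\chi(t')B(tt'/d)\,e^{Y(w_c,0)(t')}\varphi(t')\,dt'.$$

Replace $Y(w_c,0)$ by $y_{v_0}$, and use (6) and Lemma 2. Uniformly in real $g$,

$$\mathcal Le_g=d\,\mathbb E'\big[e_{-1/(U'+g/d)}-e_{-1/U'}\big]+O(N^{-c}),$$

where $\mathbb E'$ is the expectation restricted to $|U'-1|\le0.1$. So $h=\operatorname{Im}f$ satisfies, on the real line,

$$h(g)=d\,\mathbb E'\big[h(-1/(U'+g/d))-h(-1/U')\big]+O(N^{-c}).\tag{A3}$$

On $|g|\le d/10$, interpolation allows us to differentiate twice. With $\gamma=-1/(U'+g/d)\in[-2,0]$,

$$h''(g)=d^{-1}\mathbb E'\big[\gamma^4h''(\gamma)+2\gamma^3h'(\gamma)\big]+O(N^{-c}).$$

Since $h(0)=h'(0)=0$, taking suprema shows that $h=O(N^{-c})$ on this interval. Thus $\tilde h(u)=h(-1/u)$ is $O(N^{-c})$ outside $J$.

The function $f(-1/u)$ is bounded and holomorphic in the upper half-plane, and it equals $-1/u+O(d^C/|u|^2)$. Integrating it around a half-disc of radius $d^{C+1}$ gives

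$$\int_J\tilde h=\pi+o(1).\tag{A4}$$

**Positivity.** Equation (A3) now reads $\tilde h(u)=d\,\mathbb E'\tilde h\big(U'-(d\cdot u)^{-1}\big)+O(N^{-c})$. A change of variables gives, for $\varphi\in C^1(J)$,

$$\int_J\varphi\tilde h=\int_J(\mathsf P\varphi)\tilde h+O(N^{-c}\|\varphi\|_\infty),\qquad \mathsf P\varphi(u)=\mathbb E'\Big[\frac1{(U'-u)^2}\,\varphi\Big(\frac1{d(U'-u)}\Big)\Big].$$

The operator $\mathsf P$ is positive and has norm at most $2$. By induction, $|(\log\mathsf P^n1)'|\le C$.

The ratio $\varphi_n=\mathsf P^n\varphi/\mathsf P^n1$ is therefore an average of values of $\varphi_{n-1}$, with weights whose logarithmic derivatives are bounded. Consequently $\min\varphi_n\ge\min\varphi$ and

$$\|\varphi_n'\|_\infty\le C\operatorname{osc}_J\varphi_{n-1}+\frac Cd\|\varphi_{n-1}'\|_\infty\le\frac Cd\|\varphi_{n-1}'\|_\infty.$$

Take $n=\lfloor\log N/\log d\rfloor$, so that $C^n=N^{o(1)}$. Iterate the integral identity $n$ times, both for $\varphi$ and for $1$. This gives

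$$\int_J\varphi\tilde h=\varphi_n(0)\int_J\tilde h+O\big(N^{-c}\|\varphi\|_{C^1(J)}\big).\tag{A5}$$

**Conclusion.** For the reference pair, $\|R\|$ and $|w-w_c|$ are at most $N^{-\beta+o(1)}$. So (12)–(14) give

$$E_{v_0}=z_c+\mathbb E\big[f(-1/U')-f(\iota(U))\big]+O(N^{-2\beta+o(1)}).$$

Take imaginary parts. The event $U\ge2\delta$ contributes $O(N^{-2})$. Its complement has probability at most $N^{-\beta+o(1)}$. On that complement $h(\iota(U))=O(N^{-c})$, and $\tilde h(U')=O(N^{-c})$ unless $U'\in J$. Hence

$$\Gamma=\int_Jp\,\tilde h+O(N^{-\beta-c}).$$

By (A2), (A4) and (A5), this is at least $N^{-\beta-o(1)}$. ∎
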